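\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lim}{\operatorname{\overline{Lim}}}

\begin{document}

\title{Age of Information over Recurring Satellite Passes with Energy Harvesting: Lower Bounds and an Asymptotic Tracking Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far any causal policy can improve the Age of Information (AoI) of the probe-before-transmission scheme of Zhao, Pappas, Jin and Yang, in which an energy-harvesting source without ephemeris reports through low Earth orbit satellites. Under their approximation of independent passes, the gain is at most a factor $2+o(1)$ as the harvesting rate $\xi$ and then the on-probability $p$ tend to zero. On circular orbits around a rotating Earth the gain is unbounded, because a satellite found once can be found again. For a Poisson constellation whose satellites keep their orbits for exponential times of mean $L$, we prove a lower bound that holds for all parameters. With an unlimited buffer, a search-and-track policy nearly meets it in the limit of low harvesting rate and then narrow coverage caps. As $p\to0$ with the payload cost fixed, the two bounds agree and show a threshold at $p\xi L=1$: the optimal AoI, multiplied by $\xi$, has order $1/p$ below it, $p^{-1/3}$ at it, and $1$ above it, with explicit constants. The original scheme stays at order $1/p$. When orbits never change, a source with an unlimited buffer that knows the orbital and Earth rotation rates, but no orbit, almost surely attains the ephemeris-aided optimum at every harvesting rate.
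\end{abstract}

\section{Introduction}

A sensor that lives on harvested energy and reports through a sparse low Earth orbit (LEO) constellation has to decide when to look for a satellite. Every look costs energy, and most looks fail. Zhao, Pappas, Jin and Yang \cite{src} computed the Age of Information (AoI) of such a source when it probes at Poisson times, paying one energy unit per probe and $N$ units per payload. If the harvesting rate $\xi$ is small and the link is on with probability $p$, their large-buffer approximation gives an AoI of about $(N+1/p)/\xi$.

The term $1/p$ is the cost of finding a satellite, and it is paid again for every update. The analysis in \cite{src} approximates successive on and off periods as independent, and under that approximation the cost cannot be avoided. Satellites, however, come back. One successful probe suggests many later times at which a probe will succeed, for as long as that satellite keeps its orbit. What matters is whether the source can afford to find new satellites as quickly as it loses old ones. We make this condition exact in an asymptotic regime and find the optimal AoI on both sides of it.

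\subsection{Related Work}

The independent on-off description of a Poisson constellation was used for AoI in \cite{lu} and combined with energy harvesting and probing in \cite{src}. Both works evaluate given update rules. A phase-aware lower bound for LEO power control appears in \cite{power}, and probing in energy-harvesting random access is analyzed in \cite{li}. The periodicity and ergodicity that result from orbital motion and Earth rotation are studied for Walker constellations in \cite{choi}. Saving energy by predicting passes is an established engineering idea \cite{pred}, and \cite{wake} designs wake-ups for a device that must first detect a pass.

Among optimality results, uniform updating is optimal for a harvesting source with a perfect channel and an unlimited buffer \cite{wu}. The closest converse is due to Feng and Yang \cite{feng}. For independent erasures with feedback and unit-cost attempts, they obtain the optimum $1/(2p\xi)$ within a broad class of policies. Our Lemma~\ref{lem:iid} is its analogue for independent passes, and Corollary~\ref{cor} recovers the same value as $p\xi L\to0$. Markov channels have been treated by dynamic programming, with an energy constraint in \cite{yao} and with harvesting and probing in \cite{jaiswal}.

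Our constructions borrow two ideas. Staying with a channel while it is good and moving on when it fails is the myopic sensing rule of \cite{myopic}, which concerns throughput over parallel channels. Keeping a hypothesis until it is refuted is identification by enumeration \cite{gold}. We know of no earlier AoI converse for a source that has to discover recurring satellites by probing, and of no earlier form of the threshold found here.

\subsection{Contributions}

\begin{itemize}
\item For Poisson constellations with exponential orbit lifetimes of mean $L$, we bound the AoI of every causal policy from below, for every buffer size (Theorem~\ref{th:lower}).
\item With an unlimited buffer, in the limit of low energy and narrow caps, we attain the same expression with the search cost $1/p-1$ replaced by $1/p$ (Theorem~\ref{th:upper}). As $p\to0$ with $N$ and $p\xi L$ fixed, the largest possible gain over \cite{src} tends to $2/(1-p\xi L)^2$ if $p\xi L<1$, and diverges otherwise (Corollary~\ref{cor}).
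\item For permanent orbits, an unlimited buffer and known rotation rates, we show that missing ephemeris costs nothing in the long run, at any harvesting rate and cap size. The number of failed probes can grow arbitrarily slowly (Theorem~\ref{th:perm}).
\end{itemize}

\section{System Model}

We keep the spatial and energy models of \cite{src}, and replace the independence approximation by the motion of the satellites.

\subsection{Network Configuration}

An \emph{orbit} is an orthonormal pair $g=(e_1,e_2)$ in $\mathbb R^3$. Seen from the Earth's center, a satellite on it has direction $x_g(t)=e_1\cos\omega_st+e_2\sin\omega_st$. The direction $y(t)$ of the source turns about the polar axis at rate $\omega_e$, where $0\le\omega_e<\omega_s$. Given the Earth-centered cap angle $\varphi\in(0,\pi/2)$, the orbits visible at time $t$ form the set
\[
V(t)=\{g:\angle(x_g(t),y(t))<\varphi\}.
\]

Satellites enter service as a Poisson process of rate $n/L$ on the whole time axis. Each has an independent uniform orbit and stays for an independent exponential time of mean $L$. Leaving service stands for any event, such as a withdrawal or a large maneuver, that makes earlier sightings useless. In the case $L=\infty$, a Poisson number of satellites with mean $n$ stays forever.

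At every instant the positions form a homogeneous Poisson process on the sphere, as in \cite{src}. The link is on whenever some satellite in service is visible; we impose no association rule. The mean number of visible satellites and the on-probability are
\[
\rho=n(1-\cos\varphi)/2,\qquad p=1-e^{-\rho}.
\]
The on-off process is stationary, since a time shift acts on orbits by a measure-preserving map. For $L<\infty$ it is mixing, since two time windows at distance $s$ share a satellite with probability at most $ne^{-s/L}$.

\subsection{Packet Transmissions}

Energy units arrive as an independent Poisson process of rate $\xi$ into an initially empty buffer of size $B\le\infty$. A probe costs one unit and reveals only whether the link is on. Immediately after a successful probe, the source may deliver a fresh update for $N$ more units. We write $b=N+1$. Actions are instantaneous, and we omit the constant delay $3D$ that \cite{src} adds to the AoI.

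A \emph{policy} may use an exact clock, the model parameters, past energy arrivals, past probe answers and private randomness. It is given no orbit. We call the scheme of \cite{src} \emph{Poisson probing}. It makes attempts at Poisson times of rate $\mu$. If at least $b$ units are stored at an attempt, it probes, and it transmits if the probe succeeds.

\subsection{Performance Metric}

Let $\Delta(t)$ be the time since the last update, with $\Delta(0)=0$, and put
\[
\bar\Delta=\E\Big[\limsup_{T\to\infty}\frac1T\int_0^T\Delta(t)\,dt\Big].
\]
Let $\Delta^*$ be the infimum of $\bar\Delta$ over all policies when $B=\infty$.

Let $M(T)$ count the updates by time $T$, and let $I_i\le\infty$ be the time from update $i$ to the next one. For every $\gamma>0$,
\begin{equation}\label{eq:area}
\int_0^T(\gamma-\Delta)_+\,dt\le\frac{\gamma^2}2+\sum_{i\le M(T)}\frac{\gamma^2-(\gamma-I_i)_+^2}{2}.
\end{equation}
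Since $\Delta\ge\gamma-(\gamma-\Delta)_+$, Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\E\int_0^T(\gamma-\Delta)_+\,dt\le\beta T+o(T)\quad\Longrightarrow\quad\bar\Delta\ge\gamma-\beta .
\end{equation}
Taking $\gamma=1/r$ recovers the standard counting bound
\begin{equation}\label{eq:count}
\E M(T)\le rT+o(T)\quad\Longrightarrow\quad\bar\Delta\ge 1/(2r).
\end{equation}

Write $\ell=\xi L$ for the mean harvest during a lifetime, and $\eta=p\xi L$. The \emph{low-energy, narrow-cap limit} is
\[
\Lim=\limsup_{\varphi\to0}\,\limsup_{\xi\to0},
\]
taken with $N$, $p$, $\ell$, the rotation rates and the source latitude fixed. Thus $L=\ell/\xi$ and $n=2\rho/(1-\cos\varphi)$.

\section{Analysis of the Optimal AoI}

We first record two geometric facts and two benchmarks. We then give the lower bound and a matching policy, and finally treat permanent orbits.

\subsection{Recurrence of the Satellite Passes}

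Let $\|\cdot\|$ denote distance to $2\pi\mathbb Z$. Call $\tau$ a \emph{$\delta$-return} if $\|\omega_s\tau\|+\|\omega_e\tau\|\le\delta$. Put
\[
w=\frac{2\varphi}{\omega_s-\omega_e},\qquad m=\Big\lfloor\frac{\pi}{\omega_sw}\Big\rfloor,
\]
so that $m\to\infty$ as $\varphi\to0$.

\begin{lemma}\label{lem:geo}
(a) If $w\le s\le\pi/\omega_s$, then $V(t)\cap V(t+s)=\emptyset$.

(b) Shifting time by a $\delta$-return changes each angle $\angle(x_g(t),y(t))$ by at most $\delta$. For every $\delta>0$ there is $G(\delta)<\infty$ such that every closed interval of length $G(\delta)$ contains a $\delta$-return.
\end{lemma}
\begin{IEEEproof}
If $g$ lies in both sets, then $\omega_ss=\angle(x_g(t),x_g(t+s))<2\varphi+\omega_es$, so $s<w$. The first claim of (b) is the triangle inequality. For the second, compactness of the torus gives $t_1,\dots,t_k$ such that every point $(\omega_st,\omega_et)$ is within $\delta$ of some $(\omega_st_i,\omega_et_i)$. Then $t-t_i$ is a $\delta$-return, and $G(\delta)=2\max_i|t_i|$ works.
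\end{IEEEproof}

Thus $m$ probes spaced $w$ apart test disjoint sets of satellites, and nearly the same sets can be tested again after any $\delta$-return with $\delta$ small. The single link behaves like $m$ independent channels that change on the time scale $L$.

\subsection{Independent Passes and Poisson Probing}

In the approximation of \cite{src}, all periods are independent. Off periods are exponential with rate $\lambda_{\rm os}$, and on periods are distributed as $T_{\rm on}\le T_{\max}$. The on-probability is $P_{\rm on}=\rho_0/(1+\rho_0)$, where $\rho_0=\lambda_{\rm os}\E T_{\rm on}$.

\begin{lemma}\label{lem:iid}
Under this approximation, every policy satisfies
$\bar\Delta\ge(N-1+1/P_{\rm on})/(2\xi)-T_{\max}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:bench}.
\end{IEEEproof}

By \cite[Corollary 1]{src}, Poisson probing with sufficient energy has $\mu\bar\Delta\to1/P_{\rm on}$ as $\mu\to0$. For $B=\infty$, energy is sufficient when $\mu(1+NP_{\rm on})<\xi$. As $\xi\to0$, no policy therefore gains more than the factor $2(N+1/P_{\rm on})/(N-1+1/P_{\rm on})$, which tends to $2$ as $P_{\rm on}\to0$.

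From now on we work with the orbital model. There, Poisson probing fails to exploit recurrence, however it is tuned.

\begin{lemma}\label{lem:base}
(a) For all $\mu$ and $B$, Poisson probing has $\xi\bar\Delta\ge1/\rho$ if $L<\infty$. On a given permanent constellation whose on-times have upper density $P$, it has $\xi\bar\Delta\ge1/(2P)$.

(b) For $B=\infty$, Poisson probing has $\Lim\inf_\mu\xi\bar\Delta\le N+1/p$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:bench}.
\end{IEEEproof}

\subsection{A Lower Bound for All Policies}

Consider an idealized cycle, with time measured in units of $1/\xi$. At age $x$ the source returns to the satellite it used last. With probability $u=1-e^{-x/\ell}$ that satellite has left. The source then waits until age $x+d$ and finds another one at cost $c$. The least AoI that such cycles can afford is
\begin{equation}\label{eq:phi}
\Phi(b,c,\ell)=\inf\Big\{\frac{x^2+u(2xd+d^2)}{2(x+ud)}:\ x>0,\ d\ge0,\ b+cu\le x+ud\Big\}.
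\end{equation}

\begin{lemma}\label{lem:dual}
For $b,c,\ell>0$, the equations
\begin{equation}\label{eq:xd}
\frac{x^2}2+d(x-\ell u)=\frac bc\Big(\ell d+\frac{d^2}2\Big),\qquad x+ud=b+cu
\end{equation}
have a solution $x,d>0$. Put $\gamma=x+d$ and $\beta=(\ell d+d^2/2)/c$. Then $(x,d)$ attains \eqref{eq:phi}, $\Phi=\gamma-\beta$, and
\begin{equation}\label{eq:cert}
h(s):=e^{-s/\ell}\frac{(\gamma-s)_+^2}2+\beta c(1-e^{-s/\ell})+\beta b\ \ge\ \frac{\gamma^2}2\qquad(0\le s\le\infty).
\end{equation}
Moreover, $\Phi\ge(c-\ell)_+^2/(2c)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

A general policy may follow many satellites, search in advance, and learn from failed probes. None of this beats the idealized cycle with $c=1/p-1$.

\begin{theorem}\label{th:lower}
For all parameters with $L<\infty$, every buffer size and every policy,
\[
\xi\bar\Delta\ \ge\ \Phi\Big(N+1,\frac1p-1,\xi L\Big)\ \ge\ \frac{(1-p-\eta)_+^2}{2p(1-p)}.
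\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\subsection{Search-and-Track and the Threshold}

The matching policy searches with a burst of probes spaced $w$ apart. After a success, it probes again at $\delta$-returns of that instant, about $x/\xi$ apart. When the satellite is lost, it waits about $d/\xi$ and resumes the search.

\begin{theorem}\label{th:upper}
For all $N$, $p\in(0,1)$ and $\ell\in(0,\infty)$,
\[
\Lim\ \xi\Delta^*\le\Phi\Big(N+1,\frac1p,\ell\Big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The two bounds differ by one energy unit per search. This is negligible in a sparse constellation.

\begin{corollary}\label{cor}
Fix $N$ and $\eta=p\xi L\in(0,\infty)$, and let $p\to0$. The values of $\Phi$ in Theorems~\ref{th:lower} and \ref{th:upper} are both asymptotic to
\[
\begin{cases}
\dfrac{(1-\eta)^2}{2p},&\eta<1,\\[2ex]
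\dfrac32\Big(\dfrac{N+1}2\Big)^{2/3}p^{-1/3},&\eta=1,\\[2ex]
\dfrac{(N+1)\,\eta}{2(\eta-1)},&\eta>1.
\end{cases}
\]
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

In the same iterated limit, Lemma~\ref{lem:base} gives $\xi\bar\Delta\sim1/p$ for the best-tuned Poisson probing. The largest possible gain thus tends to $2/(1-\eta)^2$ for $\eta<1$. It has order $p^{-2/3}$ at $\eta=1$ and order $1/p$ for $\eta>1$. Above the threshold, the source spends the fraction $1/\eta$ of its harvest on replacing satellites and the rest on evenly spaced updates.

\subsection{Permanent Orbits}

For $L=\infty$ no limit in $\xi$ or $\varphi$ is needed. Given the constellation, let $\Delta_{\rm eph}$ be the infimum of $\limsup_TT^{-1}\int_0^T\Delta\,dt$ over all sequences of updates at on-times with $\limsup_TM(T)/T\le\xi/b$. By the law of large numbers for the harvest, almost surely no source does better, even one that knows all orbits and all future energy arrivals.

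\begin{theorem}\label{th:perm}
Let $L=B=\infty$, and let $f\ge0$ be nondecreasing and unbounded. There is a policy, depending only on $\omega_s,\omega_e,\xi,N$ and $f$, that makes at most $f(T)$ failed probes by any time $T$ and satisfies
\[
\limsup_{T\to\infty}\frac1T\int_0^T\Delta(t)\,dt=\Delta_{\rm eph}\qquad\text{almost surely}.
\]
If the link is ever on, then $\Delta_{\rm eph}\le(N+1)/(2\xi)+G_0/2$, where $G_0<\infty$ depends on the constellation but not on $\xi$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:perm}.
\end{IEEEproof}

By Lemma~\ref{lem:base}(a), the gain over Poisson probing on such a constellation is at least $(1-o(1))/((N+1)P)$ as $\xi\to0$.

\section{Numerical Example and Discussions}

Take $N=10$, as in \cite{src}, and on-probability $10^{-3}$. The table evaluates our bounds; it is not a simulation. The last row uses the feasible point $x=22$, $d=0$ of \eqref{eq:phi}.

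\begin{center}
\begin{tabular}{lll}
\hline
Model & Policy & $\xi\bar\Delta$\\
\hline
Independent passes, $\xi\to0$ & any & $\ge504$\\
Orbits, any $L<\infty$ & Poisson probing & $\ge999$\\
Orbits, $\xi L=500$ & any & $\ge124$\\
Orbits, $\xi L=2000$, low-energy, narrow-cap limit & optimal & $\le11$\\
\hline
\end{tabular}
\end{center}

For Poisson probing, the independence approximation predicts about $1010$, which is within about $1\%$ of the true value in this limit. It can nevertheless overstate the best achievable AoI by a factor above $45$. A model that is accurate for one scheme may therefore be a poor guide to what other schemes can do.

The results have several limitations. The gains concern sources whose bottleneck is the cost of searching, and no policy removes the age accumulated during off periods. Theorem~\ref{th:upper} is asymptotic, whereas Theorem~\ref{th:lower} is not. Theorem~\ref{th:perm} gives no rate of convergence. Both constructions use an exact clock and an unlimited buffer. Finally, the lower bounds assume one-bit answers and would not apply if a probe response carried an almanac.

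\section{Conclusion}

We determined how far Poisson probing can be improved in a sparse Poisson constellation, in the low-energy, narrow-cap limit. The answer depends on whether the energy harvested during one orbit lifetime pays for one search. If it does not, the gain is the constant $2/(1-p\xi L)^2$. If it does, the gain is unbounded. With permanent orbits and an unlimited buffer, one-bit probes match full ephemeris in the long run. Gradual orbit or clock drift, and the optimum for a finite buffer, remain open.

\appendices

\section{}\label{app:bench}

\emph{Proof of Lemma~\ref{lem:iid}.} Condition on the harvest and the private randomness. Let $t\le t'$ be consecutive probe times, with $t=0$ before the first probe. The on-off path up to $t$ determines $t'$. Given that path, new on periods begin at rate at most $\lambda_{\rm os}$ and have independent lengths. Hence $t'$ lies in an on period begun after $t$ with probability at most $\int_0^\infty\lambda_{\rm os}\Pr(T_{\rm on}>s)\,ds=\rho_0$.

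By time $T$, let $J$ probes be made and let $M'$ on periods contain an update. Then $\E M'\le1+\rho_0\E J$ and $\E J+N\E M'\le\xi T$. So $\E M'\le\xi T/(N+1/\rho_0)+1$. Keeping only the first update of each on period raises the age by at most $T_{\max}$. Now apply \eqref{eq:count} and $1/\rho_0=1/P_{\rm on}-1$.

\emph{Proof of Lemma~\ref{lem:base}(a).} Run a virtual source with the same harvest and attempts, all of whose probes fail. The real buffer never exceeds the virtual one. Indeed, if both probe, the real source spends at least as much. If only the virtual source probes, it keeps at least $N$ units, while the real one has at most $N$. Every real probe is therefore a virtual probe, and the virtual probes are independent of the satellites.

The virtual buffer is a birth-death chain started at its lowest state, so it increases stochastically with time. The intensity of virtual probes is thus nondecreasing. Its integral over $[0,t]$ is at most $\xi t$ for all $t$, so it never exceeds $\xi$. On a given constellation this yields $\E M(T)\le\xi PT+o(T)$, and \eqref{eq:count} applies.

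For $L<\infty$, any $J$ given probes all fail with probability at least $e^{-\rho J}$. Jensen's inequality gives $\Pr(\Delta(t)\ge a)\ge e^{-\rho\xi a}$ for $t\ge a$. Integrating over $a\le\gamma$ and using \eqref{eq:fatou}, we get $\bar\Delta\ge(1-e^{-\rho\xi\gamma})/(\rho\xi)$. Let $\gamma\to\infty$.

\emph{Proof of Lemma~\ref{lem:base}(b).} Measure time in units of $1/\xi$ and fix $\mu<1/(1+Np)$. Executing every attempt would consume energy at rate $\mu(1+Np)<1$. By the ergodic theorem, only finitely many attempts are skipped. Hence $\bar\Delta=\int_0^\infty Q(a)\,da$, where $Q(a)$ is the probability that all attempts in a window of length $a$ find the link off.

Given the $J$ attempt times in the window, the number of satellites answering at least one of them is Poisson. Its mean lies in $[\rho J-Y,\rho J]$, where $Y$ is the sum, over pairs of attempts, of the mean number answering both. By Lemma~\ref{lem:geo}(a), any orbit is visible for at most $a/m+\xi w$ time units in the window. Therefore $\E Y\le\mu^2a\rho(a/m+\xi w)$, which vanishes in the limit, and
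\[
Q(a)\le\E e^{-\rho J}+\E Y=e^{-\mu pa}+\E Y.
\]

To dominate $Q$, split the window into pieces of length $2\ell$. In each piece, independently and with probability at least $(1-e^{-\mu\ell})(1-e^{-\rho/2})$, an attempt in the second half is answered by a satellite that entered during the piece. So $Q$ decays exponentially, uniformly in $\xi$ and $\varphi$. The limit superior of $\bar\Delta$ is thus at most $1/(\mu p)$. Let $\mu\uparrow1/(1+Np)$.

\section{}\label{app:lower}

\emph{Proof of Lemma~\ref{lem:dual}.} For $d>0$, the left side of the first equation in \eqref{eq:xd} increases strictly from $0$ to $\infty$ in $x$. Its root $x(d)$ is continuous in $d$. Since $0\le x-\ell u\le x$, the root tends to $0$ as $d\to0$ and to $\infty$ as $d\to\infty$. Along this curve $x+ud-b-cu$ passes from $-b$ to $+\infty$, so \eqref{eq:xd} has a solution.

With $z=(\gamma-s)_+$,
\[
h'(s)=\ell^{-1}e^{-s/\ell}\big(\ell d+d^2/2-\ell z-z^2/2\big).
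\]
This is negative for $s<x$ and positive for $s>x$. Also $h(x)=\beta b+d^2/2+u\ell d=\gamma^2/2$, by the first equation in \eqref{eq:xd}. This proves \eqref{eq:cert}.

For any feasible $(x',d')$, put $u'=1-e^{-x'/\ell}$. Let $I$ equal $x'+d'$ with probability $u'$, and $x'$ otherwise. The objective is $\E I^2/(2\E I)$, and \eqref{eq:cert} gives
\[
\tfrac12\E I^2-\gamma\E I\ge\tfrac12(1-u')(\gamma-x')_+^2-\tfrac12\gamma^2\ge-\beta(b+cu')\ge-\beta\E I.
\]
All three steps are equalities at $(x,d)$. Hence $\Phi=\gamma-\beta$.

If $c>\ell$, take instead $\gamma=d=c-\ell$ and $\beta=(\ell d+d^2/2)/c$. Then $h'\ge0$ and $h(0)\ge\gamma^2/2$, so \eqref{eq:cert} holds again. The last display gives $\Phi\ge\gamma-\beta=(c-\ell)^2/(2c)$.

\emph{Proof of Theorem~\ref{th:lower}.} Measure time in units of $1/\xi$. Put $c=1/p-1=1/(e^\rho-1)$, and take $\gamma,\beta$ from Lemma~\ref{lem:dual}. In Steps 1 and 2 we condition on the harvest and the private randomness, so that the actions are functions of the earlier answers.

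\emph{Step 1: discoveries cost failed probes.} Give the satellites independent uniform labels. An observer, who tells the source nothing, keeps a list of satellites and assigns a \emph{server} to each successful probe. If a listed satellite is in service and visible at the probe, the one with the lowest label is the server. Otherwise the observer scans the satellites in service and visible, in order of label, and stops at the first. That satellite, if it exists, is listed and is the server.

A scan stops at the first point of a Poisson process ordered by label. By induction, given all earlier scans and the complete data of the listed satellites, the unscanned part of the space of satellite data still carries a Poisson process with its original intensity. These data determine the time of the next probe and whether it needs a scan. A scan examines an unscanned set of some mass $r\le\rho$. The probe then fails with probability $e^{-r}$, and it lists a satellite with probability $1-e^{-r}\le e^{-r}/c$.

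Let $K$ count the listed satellites and $F$ the failed probes by time $T$. Summing over probes gives $c\E K\le\E F$. Since $F+bM(T)$ is at most the harvest,
\begin{equation}\label{eq:budget}
c\,\E K+b\,\E M(T)\le T.
\end{equation}

\emph{Step 2: long gaps lose the server.} Let $\chi_i=1$ if the server of update $i$ leaves service within time $I_i$ after that update, and $\chi_i=0$ otherwise. A satellite serves at most one update with $\chi_i=1$, and every server is listed. Hence $\sum_{i\le M(T)}\chi_i\le K$.

Enumerate the satellites present at time $0$ by label, and the later ones by entry time. Fix one of them, and condition on everything except its departure time $D_0$. Measured from its entry, or from $0$ if it is already present, $D_0$ is exponential with mean $\ell$. The run in which this satellite never leaves is now deterministic, and the real run agrees with it before $D_0$. So the updates that the satellite really serves are exactly those that it serves in the deterministic run before $D_0$.

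Take an update that it serves at time $t\le T$ in the deterministic run, followed there by a gap $s\le\infty$. Condition on $D_0>t$. With probability $e^{-s/\ell}$ we have $D_0>t+s$, and the real gap is $s$. Otherwise the real run makes no further update before $D_0$, so $\chi_i=1$. The conditional mean of $(\gamma-I_i)_+^2/2+\beta c\chi_i+\beta b$ is therefore at least $h(s)\ge\gamma^2/2$. Summing over these updates and over all satellites, and using \eqref{eq:budget},
\[
\E\sum_{i\le M(T)}\frac{\gamma^2-(\gamma-I_i)_+^2}2\le\beta\big(c\,\E K+b\,\E M(T)\big)\le\beta T.
\]
Now \eqref{eq:area} and \eqref{eq:fatou} give $\bar\Delta\ge\gamma-\beta=\Phi$. The second inequality of the theorem is the last claim of Lemma~\ref{lem:dual}.

\section{}\label{app:upper}

\emph{Proof of Theorem~\ref{th:upper}.} Measure time in units of $1/\xi$. Take the minimizer of \eqref{eq:phi} with $c=1/p$ and increase $d$ slightly. Then $b+u/p<\zeta:=x+ud$, and the objective value $A$ is as close to $\Phi$ as we wish. The policy works in blocks of length $H$ and forgets its observations between blocks. We ignore energy shortages until Step 4.

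\emph{Step 1: an ideal block.} Suppose there are $m$ independent channels. Each is a stationary $M/M/\infty$ system with mean occupancy $\rho$ and mean stay $\ell$, and is on when nonempty. A \emph{search} probes unused channels in order until one is on, and then transmits. The block starts with a search. After an update at time $s$, the source probes the same channel at $s+x$. If the channel is retained, it transmits. Otherwise it searches at $s+x+d$. It stops at time $H$, or when a search runs out of channels.

The retention rule is as follows. Given the observations in the block, the channel is off at $s+x$ with some probability $u'$. Since it was nonempty at $s$, we have $u'\le u$. Drop it if it is off, and drop it with probability $(u-u')/(1-u')$ if it is on. It is then dropped with conditional probability exactly $u$.

For $m=\infty$ the cycles between updates are therefore independent and identically distributed. They have mean length $\zeta$, mean energy $b+u/p$ and mean age integral $A\zeta$. By Wald's identity, on average at most $(H+x+d)/\zeta$ cycles begin in the block. The mean age integral is at most $A(H+x+d)$. The mean energy is at most
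\[
N+1/p+(b+u/p)(H+x+d)/\zeta,
\]
which is less than $H$ for large $H$. Fix such an $H\ge\ell$.

With $m$ channels the block performs an initial part of the same actions. It is cut short with a probability $q_m$ that tends to $0$ as $m\to\infty$. Define the \emph{local age} as the time since the later of the last update and the start of the block. Its mean integral is at most $A(H+x+d)+q_mH^2/2$. All actions occur in the finite set $\mathcal T=\{ix+jd<H:i,j\in\mathbb Z_{\ge0}\}$, and the block spends at most $E_{\max}=m+b|\mathcal T|$.

\emph{Step 2: implementation on orbits.} Fix $\delta\in(0,\varphi)$. In the present time unit the probe spacing is $w'=\xi w$. Put $\theta=\xi G(\delta)+mw'$, which tends to $0$ with $\xi$. For each $s\in\mathcal T$ choose a $\delta$-return $\tau(s)\in[s,s+\xi G(\delta)]$, with $\tau(0)=0$. In block $k$, execute the instruction to probe channel $j\in\{0,\dots,m-1\}$ at time $s$ by probing at $kH+\tau(s)+jw'$. For small $\theta$ this preserves the order of the actions and keeps them inside the block.

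Let ideal channel $j$ consist of the satellites with orbit in $V(kH+jw')$. By Lemma~\ref{lem:geo}(a), these channels have the law assumed in Step 1. By Lemma~\ref{lem:geo}(b), the real answer equals the state of channel $j$ at time $kH+s$ unless one of two events occurs:
\begin{itemize}
\item some satellite enters or leaves service during $[kH+s,kH+s+\theta]$;
\item some satellite in service at $kH+s$ has an orbit whose angle to the source at time $kH+jw'$ is within $\delta$ of $\varphi$.
\end{itemize}
The orbits in the second event have uniform measure $\sin\varphi\sin\delta\le\delta$. So all answers in the block agree with the ideal ones, except with probability at most
\[
q'=|\mathcal T|(2n\theta/\ell+mn\delta).
\]
The mean energy rises by at most $q'E_{\max}$, and so stays below $H$ for small $\delta$ and $\xi$. Updates are delayed by at most $\theta$, so the mean integral of the local age rises by at most $\theta H+q'H^2/2$.

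\emph{Step 3: age carried between blocks.} Call a block \emph{empty} if its first search fails. Block $k$ is not empty if a satellite that entered during $((k-1)H,kH]$ is in service and visible at one of the times $kH+jw'$. For $\theta\le\ell/2$, the number of such satellites is Poisson with mean at least $m\rho(1-e^{-1})e^{-1/2}\ge m\rho/4$. These numbers are independent for different $k$. Hence $i$ given blocks are all empty with probability at most $\sigma^i$, where $\sigma=e^{-m\rho/4}$.

If $J$ consecutive empty blocks immediately precede a block, the age at its start is at most $H(1+J)$. The true age exceeds the local age by at most this amount, and only until the first update of the block. That update comes within $\theta$ unless the block is empty. The mean excess integral is thus at most $H(\theta+H\sigma)/(1-\sigma)$.

The blocks are functions of a stationary mixing process and of independent coins. The ergodic theorem gives
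\begin{equation}\label{eq:final}
\bar\Delta\le A\Big(1+\frac{x+d}H\Big)+\frac{(q_m+q')H}2+\theta+\frac{\theta+H\sigma}{1-\sigma}.
\end{equation}

\emph{Step 4: energy causality.} Run a block only if $E_{\max}$ units are stored at its start. Skipping a block saves energy and does not change what the other blocks do when they run. The mean demand per block is below the mean harvest $H$, so the stored energy tends to infinity almost surely. Only finitely many blocks are skipped, and \eqref{eq:final} remains valid.

Finally let $\xi\to0$, $\delta\to0$, $\varphi\to0$, $H\to\infty$ and $A\to\Phi$, in this order.

\section{}\label{app:cor}

\emph{Proof of Corollary~\ref{cor}.} Let $c$ be $1/p$ or $1/p-1$. Scaling gives $\Phi(b,c,\ell)=c\Psi$, where $\Psi=\Phi(\nu,1,\lambda)$, $\nu=b/c\to0$ and $\lambda=\ell/c=\eta+O(\nu)$. By Lemma~\ref{lem:dual},
\[
\frac{x^2}2+d(x-\lambda u)=\nu\Big(\lambda d+\frac{d^2}2\Big),\qquad x+ud=\nu+u,\qquad\Psi=x+(1-\lambda)d-\frac{d^2}2.
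\]
The second equation gives $x\le2$, so $u\asymp x$. If $d\ge2$, it also gives $ud\le2\nu$, so $x^2\le xd=O(\nu)$. The first equation then gives $d=O(1)$. Thus $d$ is bounded in all cases.

Since $0\le x-\lambda u\le x^2/(2\lambda)$, the first equation now shows that $x^2\asymp\nu d$, and that $x^2\sim2\eta\nu d$ whenever $d\to0$. Dividing the second equation by $u$ and using $x/u=\lambda+O(x)$, we obtain
\begin{equation}\label{eq:bal}
d+\lambda-1=\lambda\nu/x+O(\sqrt\nu),\qquad\text{where}\quad\nu/x\asymp\sqrt{\nu/d}.
\end{equation}

If $\eta<1$, then \eqref{eq:bal} keeps $d$ away from $0$. So $\nu/x\to0$, $d\to1-\eta$ and $\Psi\to(1-\eta)^2/2$.

If $\eta=1$, then \eqref{eq:bal} forces $d\asymp\nu^{1/3}$ and $d\sim\nu/x$. With $x^2\sim2\nu d$, this gives $d\sim(\nu/2)^{1/3}$ and $x\sim2(\nu/2)^{2/3}$. Hence $\Psi\sim\frac32(\nu/2)^{2/3}$.

If $\eta>1$, then \eqref{eq:bal} gives $x=O(\nu)$, and so $d=O(\nu)$. Then $x\sim\eta\nu/(\eta-1)$ and $d\sim x/(2(\eta-1))$. Hence $\Psi\sim x/2$.

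Multiplying by $c\sim1/p$ gives the three expressions.

\section{}\label{app:perm}

\emph{Proof of Theorem~\ref{th:perm}.} Put $r_0=\xi/b$. Define the \emph{margin} $\psi(t)=\max_g\{\varphi-\angle(x_g(t),y(t))\}$, the maximum being over the constellation. It is continuous, and the link is on exactly when $\psi>0$. If the link is never on, both sides of the claimed equality are infinite. Otherwise $\psi$ exceeds some $2\delta_0>0$ somewhere. By Lemma~\ref{lem:geo}(b), every interval of length $G_0=G(\delta_0)$ then contains a time of margin above $\delta_0$. Choosing gaps in $[1/r_0,1/r_0+G_0]$ proves the bound on $\Delta_{\rm eph}$.

\emph{Step 1: a near-optimal pattern with uniform margin.} Fix a rational $\varepsilon\in(0,1/8)$ and cut time into cells of length $\varepsilon$. Call a cell \emph{weak} if the maximum of $\psi$ on it lies in $(0,\delta]$. By stationarity and Birkhoff's theorem, the weak cells almost surely have a density. Its mean is the probability that a given cell is weak, which tends to $0$ with $\delta$. The density is monotone in $\delta$, so almost surely it tends to $0$ along rational $\delta$, for all rational $\varepsilon$. Fix such a constellation.

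Take an admissible update sequence whose upper average age is at most $\Delta_{\rm eph}+\varepsilon$. Put $A_1=\Delta_{\rm eph}+4\varepsilon$, and choose $C>G_0$ with $2A_1/(C-G_0)^2\le\varepsilon r_0$. We modify the sequence three times.

(i) Delete the updates in weak cells. Move every other update within its cell to a time of margin above $\delta$. Call the new age $\Delta_1$. Unless a weak cell meets $[t-C,t]$, we have $\min\{\Delta_1(t+\varepsilon),C\}\le\Delta(t)+2\varepsilon$. For a small enough rational $\delta\le\delta_0$, the upper average of $\min\{\Delta_1,C\}$ is therefore at most $A_1$.

(ii) Go forward in time. Whenever no update follows within $C$ of an update at $s$ (or of $s=0$), insert one of margin above $\delta$ in $[s+C-G_0,s+C]$. The age is now at most $\min\{\Delta_1,C\}$. Each insertion ends a gap with age integral at least $(C-G_0)^2/2$. The insertions thus have upper rate at most $\varepsilon r_0$.

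(iii) For a large integer $H$, the interval $(0,H)$ contains at most $(1+2\varepsilon)r_0H$ updates and has age integral at most $(A_1+\varepsilon)H$. Delete every $j$th update, where $j=\lfloor1/(4\varepsilon)\rfloor\ge2$. A deletion between gaps $s$ and $s'$ adds $ss'\le(s^2+s'^2)/2$ to the integral. For the best of the $j$ offsets, the integral therefore grows by a factor of at most $1+2/j$. At most $(1-4\varepsilon)(1+2\varepsilon)r_0H+1<r_0H$ updates remain, and all gaps are at most $2C$.

Perturb the remaining times to rationals. For every large $H$ we obtain a finite set $S\subset(0,H)\cap\mathbb Q$ with $|S|<r_0H$, margins above $\delta$, and age integral at most $(\Delta_{\rm eph}+O(\varepsilon))H$. Its gaps, including those at both ends, are at most $3C$. Neither $\delta$ nor $C$ depends on $H$.

\emph{Step 2: countably many timetables.} A \emph{candidate} is a triple $(S,H,\delta)$, where $H$ is a positive integer, $\delta>0$ is rational, and $S\subset(0,H)\cap\mathbb Q$ has $1\le|S|<r_0H$. Fix $\delta$-returns $\tau_0=0,\tau_1,\dots$ with $H\le\tau_{i+1}-\tau_i\le H+G(\delta)$. The \emph{timetable} of the candidate is $\bigcup_i(\tau_i+S)$. Its \emph{rate} is $r=|S|/H$, and its \emph{score} is
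\[
A=\frac1{2H}\Big(\sum s^2+\big(H+G(\delta)-\max S+\min S\big)^2\Big),
\]
where $s$ runs over the gaps between consecutive points of $S$. None of this depends on the constellation.

Each candidate has a constant $\kappa\ge1$ with the following properties. The gaps of its timetable are at most $\kappa$. On any interval of length $t$, the timetable has at most $rt+\kappa$ points and age integral at most $At+\kappa$.

Call a candidate \emph{valid} if the link is on at all times of its timetable. By Lemma~\ref{lem:geo}(b), the triples of Step 1 are valid. Letting $H\to\infty$ and then $\varepsilon\to0$ shows that the infimum of the valid scores is at most $\Delta_{\rm eph}$.

\emph{Step 3: the policy.} Enumerate the candidates. Let $r_k<r_0$ and $\kappa_k$ be the largest rate and constant among the first $k$. Admit candidate $k$ at time $a_k$, where $a_k\uparrow\infty$ so fast that, for all $T\ge a_k$,
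\[
f(T)\ge k,\qquad3k\kappa_k\le T^{1/4},\qquad(r_0-r_k)T\ge2T^{3/4}.
\]
The source follows the admitted, unrefuted candidate of lowest score, breaking ties by index, and idles if there is none. At each time of that timetable it probes, provided $b$ units are stored, and it transmits on success. A failed probe refutes the candidate for good.

Let $a_k\le T<a_{k+1}$. At most $k\le f(T)$ probes have failed by time $T$. Admissions and refutations split $[0,T]$ into at most $3k$ phases. Even at $b$ units per scheduled probe, the demand by time $T$ is at most
\[
b(r_kT+3k\kappa_k)\le\xi T-bT^{3/4}.
\]
Almost surely the harvest exceeds this for all large $T$. Hence only finitely many probes are skipped.

Fix a valid candidate with score $A$. It is never refuted. Let $T_0$ be later than its admission and the last skipped probe. After $T_0$, every phase follows a timetable of score at most $A$, and every scheduled probe in the interior of a phase produces an update. An interval without updates thus spends at most $\kappa_k$ in each such phase. So the age up to time $T$ is at most $T_0+3k\kappa_k$. Moreover, after the first $\kappa_k$ time units of such a phase, the age equals that of the timetable. Therefore
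\[
\int_0^T\Delta\,dt\le\frac{T_0^2}2+AT+3k\kappa_k\,(1+T_0+3k\kappa_k)=AT+O(\sqrt T).
\]
Taking the infimum over valid candidates shows that the upper average age is at most $\Delta_{\rm eph}$. The reverse inequality holds almost surely for every policy.

\end{document}
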